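\documentclass[pra,onecolumn,notitlepage,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,braket}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Oh}{\mathcal{O}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Quantum Principal Component Analysis with a Reusable Bank of Copies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quantum principal component analysis asks for the largest eigenvalue and the corresponding eigenvector of a density matrix, given copies of it. A theorem stated by Nghiem solves this task to accuracy $\epsilon$ with $\Oh(\gamma^{-2}\epsilon^{-2}\log^2(1/\epsilon))$ copies and depth $\Oh(\gamma^{-3}\epsilon^{-2}\log^3(1/\epsilon)\log n)$, where $\gamma$ is the spectral gap and $n$ is the dimension. We give a short proof, with a smaller depth. The algorithm tests candidates one after another against a single bank of copies, by measuring an average of swap operators, and keeps the best one. The analysis is a second-moment calculation. It needs no density matrix exponentiation, power method or representation theory, and the only results it quotes are phase estimation and Hamiltonian simulation.
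\end{abstract}
\maketitle

\section{Introduction}

Quantum principal component analysis (QPCA) was introduced by Lloyd, Mohseni and Rebentrost \cite{LMR}, who used copies of a state $\rho$ to simulate $e^{-i\rho t}$ and then applied phase estimation. Nghiem \cite{Nghiem} proposed an alternative whose cost is governed by the gap $\gamma=r_1-r_2$ between the two largest eigenvalues of $\rho$. The main theorem of that work is our subject.

Preparing the top eigenvector is also known as purity amplification. For infidelity $\delta$, recursive swap tests use $4^{\Oh(1/\gamma)}/\delta$ copies \cite{Childs,Grier}. The streaming algorithm of Dalzell et al.\ \cite{Dalzell} uses $\Oh((\delta^{-1}+r_1^{-1})\gamma^{-2})$ copies, and those authors speculate that reusing the copies from failed attempts could improve this. Scharnhorst, Spilecki and Wright \cite{SSW}, and independently Li, Theil, Harrow and Chuang \cite{LTHC}, building on \cite{LFISC}, proved that $\Oh(\delta^{-1}\gamma^{-2})$ copies suffice. Both proofs rest on Schur--Weyl duality and Young diagrams. Implementations of the optimal protocol by swaps, which also retest registers, appear in \cite{BeneWatts,Brahmachari}.

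We carry out a form of the reuse suggested in \cite{Dalzell}. Set aside $N$ copies as a \emph{bank}, and take one more copy as a \emph{candidate}. Let $X$ be the average of the $N$ swaps between the candidate and the bank. Measuring $X$ is nearly the same as measuring the observable $\rho$ on the candidate. Since $X$ commutes with $\rho^{\otimes(N+1)}$, the measurement leaves the averaged state of the bank exactly as it was, so one bank serves every candidate. About $1/r_1$ candidates are needed. It therefore remains to show that a false alarm has probability $\Oh(r_1/(N\gamma^2))$, which improves on Chebyshev's inequality by a factor $r_1$.

Several ingredients are old. The operator $NX$ is a Jucys--Murphy element \cite{Jucys}. Its law of large numbers and its fluctuations are studied in \cite{Biane,CKN}, and the same sum of swaps is block encoded in \cite{BeneWatts}. The joint law in Section~\ref{sec:swap} is a standard device of operator algebras \cite{Connes}. Splitting an operator into creation, annihilation and conservation terms comes from quantum probability \cite{Meyer}. Deleting one copy at a time is the Efron--Stein method \cite{ES}, quantum versions of which are used for spectrum and entropy estimation in \cite{BST,CGW}. To our knowledge, the algorithm and the proof of the false-alarm bound are new.

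Section~\ref{sec:review} recalls the statement and fixes conventions. Section~\ref{sec:main} contains the algorithm and its proof. Section~\ref{sec:discussion} treats several components and compares the argument with earlier ones, and Section~\ref{sec:outlook} concludes. The two quoted results are stated in the Appendix.

\section{Review of the Problem and the Previous Algorithm}
\label{sec:review}

Let $\rho=\sum_{a=1}^n r_a\ket{\lambda_a}\bra{\lambda_a}$ with $r_1>r_2\ge\dots\ge r_n\ge0$. The algorithm is given an accuracy $0<\epsilon\le1/2$ and a number $0<\gamma\le r_1-r_2$. Theorem~1 of \cite{Nghiem} asserts that
\begin{equation}
\Oh\Big(\frac{\log^2(1/\epsilon)}{\gamma^2\epsilon^2}\Big)\ \text{copies}
\qquad\text{and depth}\qquad
\Oh\Big(\frac{\log^3(1/\epsilon)}{\gamma^3\epsilon^2}\log n\Big)
\label{eq:target}
\end{equation}
suffice to produce a number $\tilde r$ with $|\tilde r-r_1|\le\epsilon$ and a state $\ket{\tilde x}$ within Euclidean distance $\epsilon$ of $\ket{\lambda_1}$.

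The input is mixed, so the output register is in general in a mixed state $\sigma$. We prove
\begin{equation}
\bra{\lambda_1}\sigma\ket{\lambda_1}\ge1-\epsilon^2/2 .
\label{eq:fidelity}
\end{equation}
This gives the Euclidean guarantee. Let $\ket{\tilde x}$ be the final state of the purified computation, and let $\ket\chi$ be the normalization of $(\bra{\lambda_1}\otimes I)\ket{\tilde x}$. Then
\[
\big\|\ket{\tilde x}-\ket{\lambda_1}\ket{\chi}\big\|^2=2-2\sqrt{\bra{\lambda_1}\sigma\ket{\lambda_1}}\le\epsilon^2 .
\]
Circuits consist of one- and two-qubit gates on arbitrary pairs of qubits, with ancillas. We pad $n$ to a power of two, and $\tilde\Oh$ hides powers of $\log(1/\gamma\epsilon)$.

The argument in \cite{Nghiem} turns density matrix exponentiation into a block encoding of $\pi\rho/4$, and passes this to a quantum power method quoted from elsewhere. We could not verify two of its steps. The copies are counted for one use of the block encoding, although it is used many times, and the quoted power method has no dependence on the overlap of its starting vector. Nothing below relies on that argument.

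\section{A Simple Algorithm for Principal Component Analysis}
\label{sec:main}

\subsection{The averaged swap}
\label{sec:swap}

Number the candidate $0$ and the bank registers $1,\dots,N$. Let $S_j$ swap registers $0$ and $j$, let $\rho_0$ be the operator $\rho$ acting on register $0$, and put
\[
X=\frac1N\sum_{j=1}^N S_j,\qquad \Omega=\rho^{\otimes(N+1)},\qquad \tau(A)=\Tr(\Omega A).
\]
The operators $S_j$ and $\rho_0$ commute with $\Omega$, and $\tau(AB)=\tau(BA)$ for operators that commute with $\Omega$.

Let $A,B$ be Hermitian and commute with $\Omega$, with spectral projectors $\Pi_a,\Pi'_b$. The numbers $\tau(\Pi_a\Pi'_b)=\tau(\Pi_a\Pi'_b\Pi_a)$ are nonnegative and sum to one. They define a \emph{joint law} for a pair of eigenvalues $(a,b)$. For real functions $f,g$ it satisfies
\begin{equation}
\tau\big(f(A)g(B)\big)=\E[f(a)g(b)],\qquad\text{hence}\qquad
\tau\big((g(A)-g(B))^2\big)=\E\big[(g(a)-g(b))^2\big].
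\label{eq:joint}
\end{equation}
From now on $(x,r)$ has the joint law of $(X,\rho_0)$. Note that $\Pr[r=r_1]=r_1$.

\begin{lemma}[Variance]
\label{lem:var}
Conditioned on $r$, the variable $x$ has mean $r$ and variance $(1-r^2)/N$.
\end{lemma}
\begin{proof}
Tracing out register $j$ against $\rho$ turns a single factor $S_j$ into $\rho_0$, and $S_j^2=I$. So for every $f$ we have $\tau(f(\rho_0)X)=\tau(f(\rho_0)\rho_0)$ and $\tau(f(\rho_0)X^2)=\tau\big(f(\rho_0)(\rho_0^2+(I-\rho_0^2)/N)\big)$.
\end{proof}

\subsection{False alarms are rare}

For the analysis only, give each register a partner, so that each pair is in the state $\ket\psi=\sum_a\sqrt{r_a}\ket{a,a}$. Here $\ket a$ abbreviates $\ket{\lambda_a}$. With $\Psi=\psi^{\otimes(N+1)}$ we have $\tau(A)=\bra\Psi A\ket\Psi$. Let $E_j$ project pair $j$ onto $\psi$, and let $F_j=I-E_j$. The next lemma bounds $X-\rho_0$ on vectors that barely disturb any one pair of the bank.

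\begin{lemma}[Weakly disturbed bank]
\label{lem:form}
If a vector $\phi$ satisfies $\|F_j\phi\|\le\kappa$ for $j=1,\dots,N$, then
\[
\bra\phi(X-\rho_0)\ket\phi\le 2\|\phi\|\sqrt{\|\phi\|^2/N+r_1\kappa^2}+\kappa^2 .
\]
\end{lemma}
\begin{proof}
Since $E_jS_jE_j=\rho_0E_j$ and $\rho_0$ commutes with $E_j$,
\[
X-\rho_0=C+C^\dagger+\frac1N\sum_jF_j(S_j-\rho_0)F_j,\qquad\text{where}\quad C=\frac1N\sum_jF_jS_jE_j .
\]
The last sum contributes at most $\kappa^2$, because $S_j-\rho_0\le I$. By Cauchy--Schwarz it suffices to prove $\|C\phi\|^2\le\|\phi\|^2/N+r_1\kappa^2$.

Expand $\|C\phi\|^2$ as a double sum over $j,l$. The terms with $j=l$ contribute at most $\|\phi\|^2/N$. For $j\ne l$, move $F_l$ to the left and $F_j$ to the right:
\[
(F_jS_jE_j)^\dagger(F_lS_lE_l)=F_l\,(E_jS_jS_lE_l)\,F_j .
\]
The middle factor has norm at most $r_1$, because
\[
E_jS_jS_l\,\ket a_0\ket{b,c}_j\ket\psi_l
=E_j\sum_d\sqrt{r_d}\,\ket b_0\ket{d,c}_j\ket{a,d}_l
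=r_c\,\ket b_0\ket\psi_j\ket{a,c}_l ,
\]
and these images are orthogonal for distinct $(a,b,c)$. So the terms with $j\ne l$ contribute at most $r_1\kappa^2$ in total.
\end{proof}

Put $h=\gamma/3$ and $\eta=1/(Nh^2)$.

\begin{lemma}[False alarms]
\label{lem:false}
If $\eta\le1/8$, then $\Pr[\,r\ne r_1,\ x\ge r_1-h\,]\le10\,r_1\eta$.
\end{lemma}
\begin{proof}
Let $g$ equal $0$ below $r_1-2h$ and $1$ above $r_1-h$, and be linear in between. Put
\[
Z=g(X)-g(\rho_0),\qquad z=g(x)-g(r),\qquad \phi=Z\Psi,\qquad q=\|\phi\|^2=\E[z^2].
\]
On the event in question $z=1$, so it suffices to show $q\le10r_1\eta$. We estimate $\bra\phi(X-\rho_0)\ket\phi$ from both sides.

\emph{From above.} The operator $X_j=X-S_j/N$ does not act on pair $j$, so $F_j\phi=F_j(g(X)-g(X_j))\Psi$. As $g$ is $(1/h)$-Lipschitz, \eqref{eq:joint} applied to $X$ and $X_j$ gives
\[
\|F_j\phi\|^2\le\tau\big((g(X)-g(X_j))^2\big)\le h^{-2}\tau\big((X-X_j)^2\big)=(hN)^{-2}=(h\eta)^2 .
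\]
Lemma~\ref{lem:form} with $\kappa=h\eta$, followed by $2\sqrt{st}\le s/2+2t$, yields
\begin{equation}
\bra\phi(X-\rho_0)\ket\phi\le 2h\sqrt{q(\eta q+r_1\eta^2)}+h^2\eta^2\le h\Big(\frac q2+2\eta q+2r_1\eta^2+h\eta^2\Big).
\label{eq:upper}
\end{equation}

\emph{From below.} We have
\[
\bra\phi(X-\rho_0)\ket\phi=\tau\big(Z^2(X-\rho_0)\big)=\E[z^2(x-r)] .
\]
The second equality follows from \eqref{eq:joint}: after expanding, each term is, up to a cyclic shift, a function of $X$ times a function of $\rho_0$. Next, pointwise,
\[
z^2(x-r)\ge hz^2-\frac2h(x-r)^2\,\mathbf 1[r=r_1].
\]
This is trivial when $z=0$. If $z\ne0$ and $r\ne r_1$, then $x>r_1-2h\ge r+h$. If $z\neq0$ and $r=r_1$, then $d=r_1-x>h$, so $z^2(h+d)\le2d\le2d^2/h$. Taking expectations and using Lemma~\ref{lem:var},
\begin{equation}
\bra\phi(X-\rho_0)\ket\phi\ge h(q-2r_1\eta).
\label{eq:lower}
\end{equation}

Since $h\le r_1$ and $\eta\le1/8$, \eqref{eq:upper} and \eqref{eq:lower} give $q/4\le2r_1\eta+3r_1\eta^2\le\frac52r_1\eta$.
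\end{proof}

\subsection{Reusing the bank}

A \emph{round} runs phase estimation (Lemma~\ref{lem:pe}) for $X$ on a fresh candidate and the bank, records the estimate, and sets the candidate aside. For now we take $e^{iX}$ to be exact. Let $y_t$ be the estimate from round $t$. Extend $(x,r)$ to a triple $(x,r,y)$ by letting $y$ be the output of phase estimation on the eigenvalue $x$.

For the analysis, measure the observable $\rho$ on candidate $t$ just before and just after its round, with outcomes $u_t$ and $v_t$. The first measurement does not change the state $\rho$ of the fresh candidate, and the $u_t$ are independent with the law of $r$. The second acts on a register that no later round touches, and it commutes with $\ket{\lambda_1}\bra{\lambda_1}$. Thus neither affects the law of the estimates. Moreover, if an index $w$ is chosen from the estimates, the fidelity of candidate $w$ with $\ket{\lambda_1}$ is $\Pr[v_w=r_1]$.

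\begin{lemma}[Reuse]
\label{lem:reuse}
For every $t$, each of the pairs $(u_t,y_t)$ and $(v_t,y_t)$ has the law of $(r,y)$.
\end{lemma}
\begin{proof}
Each of the three measurements in a round has Kraus operators $M$ that are functions of $\rho_0$ or of $X$. They are normal and commute with $\Omega$, so $\sum M\Omega M^\dagger=\Omega\sum M^\dagger M=\Omega$. By induction, averaged over all earlier outcomes, each measurement is applied to the state $\Omega$.

Let $m_\omega(X)$ be the Kraus operator of phase estimation for the record $\omega$, and let $P_s$ be the spectral projector of $\rho_0$ for the eigenvalue $s$. Then $\Pr[u_t=s,\omega]$ and $\Pr[v_t=s,\omega]$ both equal $\tau(P_s|m_\omega|^2(X))=\E\big[\mathbf 1[r=s]\,|m_\omega(x)|^2\big]$.
\end{proof}

The rounds are not independent, but we will only take union bounds over them.

\subsection{The largest eigenvalue and its eigenvector}
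\label{sec:alg}

Let $L=\ln(8/\epsilon^2)$ and $K=\lceil4L/\gamma\rceil$. Let $N$ be the least power of two that is at least $20000L/(\gamma\epsilon)^2$, so that $270L\eta\le\epsilon^2/8$. The algorithm uses $N+K$ copies.
\begin{enumerate}
\item Run $K$ rounds with one bank, with accuracy $\alpha=\epsilon h/4$ and failure probability $\beta=h\eta$ in phase estimation.
\item Let $Y_t=\max_{s\le t}y_s$. Let $T$ be the first $t$ with $tY_t\ge2L$, or $T=K$ if there is none.
\item Choose $w\le T$ with $y_w=Y_T$. Output candidate $w$ and the number $\tilde r=y_w$.
\end{enumerate}
Step 2 restricts attention to about $L/r_1$ candidates without knowledge of $r_1$.

\medskip\noindent\emph{The eigenvector.} Call a pair $(r,y)$ \emph{bad} if
\[
r=r_1\ \text{ and }\ |y-r_1|>h/2,\qquad\text{or}\qquad r\ne r_1\ \text{ and }\ y\ge r_1-h/2 .
\]
Except with probability $\beta\le r_1\eta$ we have $|y-x|\le h/4$. In that case the first alternative forces $|x-r_1|>h/4$, and the second forces $x\ge r_1-h$. By Lemma~\ref{lem:var} with Chebyshev's inequality, and by Lemma~\ref{lem:false}, a pair is bad with probability at most $(1+16+10)r_1\eta=27r_1\eta$.

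Put $k_0=\lceil L/r_1\rceil$ and $k_1=\lceil4L/r_1\rceil\le\min\{K,5L/r_1\}$. Let $\mathcal G$ be the event that $u_t=r_1$ for some $t\le k_0$, and that no pair $(u_t,y_t)$ or $(v_t,y_t)$ with $t\le k_1$ is bad. By Lemma~\ref{lem:reuse},
\[
\Pr[\text{not }\mathcal G]\le e^{-L}+2k_1\cdot27r_1\eta\le e^{-L}+270L\eta\le\epsilon^2/4 .
\]
On $\mathcal G$ we have $Y_t\le2r_1$ for $t\le k_1$, and $Y_t\ge r_1-h/2\ge r_1/2$ for $t\ge k_0$. So $tY_t<2L$ for $t<k_0$, while $k_1Y_{k_1}\ge2L$. Hence $k_0\le T\le k_1$ and $y_w\ge r_1-h/2$. Since $(v_w,y_w)$ is not bad, $v_w=r_1$. The output therefore has fidelity at least $1-\epsilon^2/4$.

\medskip\noindent\emph{The eigenvalue.} On $\mathcal G$, the estimate $\tilde r$ can fail only if some $t\le k_1$ has $v_t=r_1$ and $|y_t-r_1|>\epsilon$. Since $\alpha\le\epsilon/2$, Lemmas~\ref{lem:var} and~\ref{lem:reuse} bound the probability of this by
\[
k_1\Big(\beta+\frac{4r_1}{N\epsilon^2}\Big)\le5L\eta+\frac{20L}{N\epsilon^2}<\frac1{100}.
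\]

\medskip\noindent\emph{The circuit.} Write $N=2^m$ and label the bank by $m$-bit strings. Conjugating $\sum_j\ket j\bra j\otimes S_j$ by Hadamard gates on the index gives a block encoding of $X$. To apply this unitary, first copy each index bit to $N/2$ ancillas by a tree of CNOT gates. For $i=1,\dots,m$, controlled on bit $i$ of $j$, swap all $N/2$ pairs of bank registers whose labels differ only in bit $i$. This moves the content of register $j$ to the label $0^m$. Swap that register with the candidate, and undo the other steps. The depth is $\Oh(\log N\log n)$, and a controlled version only needs a control on the middle swap.

The algorithm applies controlled-$e^{iX}$ a total of $J=\Oh(K\alpha^{-1}\log(1/\beta))=\tilde\Oh(\gamma^{-2}\epsilon^{-1})$ times. Implement each application by Lemma~\ref{lem:sim} with error $\epsilon^2/(4J)$. This changes the fidelity and all probabilities by at most $\epsilon^2/4$. Computing $w$ and moving that candidate to the output takes depth $\tilde\Oh(K)\log n$. So \eqref{eq:fidelity} holds, the total depth is $\tilde\Oh(\gamma^{-2}\epsilon^{-1})\log n$, and $\tilde r$ fails with probability at most $\epsilon^2/2+1/100<1/4$.

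To lower that probability to $\epsilon^2$, perform $\Oh(\log(1/\epsilon))$ independent runs in parallel. Return the median of their estimates and the state from the first run. We have proved the following.

\begin{theorem}[Largest component]
\label{thm:main}
Let $0<\gamma\le r_1-r_2$ and $0<\epsilon\le1/2$. There is a quantum circuit of depth
\[
\tilde\Oh(\gamma^{-2}\epsilon^{-1})\log n\ \le\ \Oh(\gamma^{-3}\epsilon^{-2}\log n)
\]
that uses $\Oh(\gamma^{-2}\epsilon^{-2}\log(1/\epsilon))$ copies of $\rho$ and outputs a state $\sigma$ and a number $\tilde r$ with
\[
\bra{\lambda_1}\sigma\ket{\lambda_1}\ge1-\epsilon^2/2,\qquad \Pr\big[\,|\tilde r-r_1|\le\epsilon\,\big]\ge3/4 .
\]
With $\Oh(\gamma^{-2}\epsilon^{-2}\log^2(1/\epsilon))$ copies and the same depth bound, $3/4$ improves to $1-\epsilon^2$. In particular, both bounds in \eqref{eq:target} hold.
\end{theorem}

\section{Discussion and an Extension}
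\label{sec:discussion}

\subsection{Several principal components}

Theorem~2 of \cite{Nghiem} asks for the top $R$ eigenvalues and eigenvectors. It allows the $R$-th power of the number of copies in \eqref{eq:target}, and $R$ times the depth. Here $\gamma$ must be read as a lower bound on each of the first $R$ gaps. Indeed, exchanging $r_i$ and $r_{i+1}$ moves $\rho$ by only $r_i-r_{i+1}$ in trace distance, yet replaces the $i$-th eigenvector by an orthogonal one. So assume $r_i-r_{i+1}\ge\gamma$ for $i\le R$, with $r_{n+1}=0$. Then $r_R\ge\gamma$ and $R\le1/\gamma$. For $R\ge2$ the allowance is large enough that Lemmas~\ref{lem:var} and~\ref{lem:reuse} suffice.

Put $\Delta=\min\{\epsilon,\gamma/5\}$ and $K=\lceil\gamma^{-1}\ln(8R/\epsilon^2)\rceil$. Let $N$ be the least power of two that is at least $128K/(\Delta\epsilon)^2$. Run $K$ rounds with $\alpha=\Delta/2$ and $\beta=\epsilon^2/(32K)$. Except with probability
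\[
2K\Big(\beta+\frac4{N\Delta^2}\Big)+Re^{-K\gamma}\le\frac{\epsilon^2}4,
\]
every $y_t$ is within $\Delta$ of both $u_t$ and $v_t$, and each of $r_1,\dots,r_R$ occurs among the $u_t$. Since $2\Delta<\gamma$, each also occurs among the $v_t$. For $i\le R$, the estimates of the candidates with $v_t=r_i$ then lie within $2\Delta$ of one another. They exceed by at least $3\Delta$ the estimates of all candidates with smaller $v_t$.

Now repeat the following $R$ times: output the remaining candidate with the largest estimate, together with that estimate, and discard all candidates whose estimates are within $2\Delta$ of it. The $i$-th output has $v_t=r_i$. Implementing the circuit as in Section~\ref{sec:alg} adds an error $\epsilon^2/4$, and the selection takes depth $\tilde\Oh(RK)\log n$. This proves the following.

\begin{theorem}[$R$ principal components]
Suppose that $r_i-r_{i+1}\ge\gamma$ for all $i\le R$. There is a circuit of depth $\tilde\Oh(\gamma^{-2}\epsilon^{-1})\log n$ that uses
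\[
\Oh\big(\gamma^{-1}\epsilon^{-2}(\gamma^{-2}+\epsilon^{-2})\log(R/\epsilon)\big)\ \le\ \Oh\big(\gamma^{-4}\epsilon^{-4}\log(1/\epsilon)\big)
\]
copies of $\rho$ and outputs a state of fidelity at least $1-\epsilon^2/2$ with $\ket{\lambda_1}\otimes\dots\otimes\ket{\lambda_R}$. With probability at least $1-\epsilon^2/2$, it also outputs each of $r_1,\dots,r_R$ to within $\epsilon$.
\end{theorem}

\subsection{Comparison with earlier proofs}

The infidelity in \eqref{eq:fidelity} is $\delta=\epsilon^2/2$. The bounds of \cite{Grier,Dalzell} therefore do not give \eqref{eq:target} when $\epsilon$ is constant and $r_1$ is small. The results of \cite{SSW,LTHC} do give the copy bound for the eigenvector. They are sharper than ours by a factor $\log(1/\epsilon)$, and \cite{SSW} also gains a factor $1-r_1$, so we claim no new copy bound for that task.

The gain is in the proof. The argument of \cite{SSW} uses Schur--Weyl duality, explicit dual Clebsch--Gordan coefficients, the RSK correspondence, and two theorems of O'Donnell and Wright on the rows of random Young diagrams \cite{OW}. The argument of \cite{LTHC} develops a theory of generalized Young diagrams. Here that work is done by Lemmas~\ref{lem:form} and~\ref{lem:false}, which are proved from scratch in about a page.

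The same algorithm also supplies the eigenvalue and the depth bound. By comparison, the implementations in \cite{BeneWatts} and \cite{Brahmachari} use, up to logarithms, $N^2n$ controlled swaps and $N\min\{N,n\}^3$ swap tests on $N$ copies. These counts do not yield the depth in \eqref{eq:target} for large $n$.

\section{Outlook and Conclusion}
\label{sec:outlook}

Two facts prove the theorem. A measurement of the averaged swap preserves $\rho^{\otimes(N+1)}$, so the bank can be reused. The cross terms in its fluctuation have norm at most $r_1$, so false alarms are rare enough to test about $1/r_1$ candidates.

The circuit is shallow but wide. It stores the whole bank, and it has $\tilde\Oh(\gamma^{-4}\epsilon^{-3})\log n$ gates. The theorem of \cite{Nghiem} restricts neither quantity, but the streaming algorithms \cite{Childs,Grier,Dalzell} need far less memory. We do not know whether the copy bound in \eqref{eq:target} can be reached while storing only a few registers.

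\appendix
\section*{Preliminaries}

We quote two standard results. Neither refers to $\rho$ or to copies of a state.

\begin{lemma}[Phase estimation \cite{Kitaev,CEMM}]
\label{lem:pe}
Let $H$ be Hermitian with $\|H\|\le1$, and let $\alpha,\beta\in(0,1/2)$. There is a circuit that acts on the system only through $\Oh(\alpha^{-1}\log(1/\beta))$ applications of controlled-$e^{iH}$, uses $\mathrm{polylog}(1/\alpha\beta)$ other gates, measures all its ancillas, and returns a number $y$. On an eigenvector with eigenvalue $x$, it satisfies $|y-x|\le\alpha$ with probability at least $1-\beta$.
\end{lemma}

This is the textbook circuit, repeated $\Oh(\log(1/\beta))$ times and followed by a median. Because the system is touched only by controlled-$e^{iH}$, the Kraus operator for a measurement record $\omega$ is a function $m_\omega(H)$. The probability of $\omega$ on the eigenvalue $x$ is $|m_\omega(x)|^2$.

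\begin{lemma}[Hamiltonian simulation \cite{LC,GSLW}]
\label{lem:sim}
Let $U$ be a unitary block encoding of a Hermitian $H$ with $m\ge1$ ancilla qubits, meaning that $(\bra{0^m}\otimes I)U(\ket{0^m}\otimes I)=H$. For $\xi\in(0,1/2)$, controlled-$e^{iH}$ can be implemented to diamond-norm error $\xi$ with $\Oh(\log(1/\xi))$ controlled uses of $U$ and $U^\dagger$, and $\Oh(m\log(1/\xi))$ other gates.
\end{lemma}

\end{document}
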